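# Federated Learning With One Model Broadcast for All Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the downlink of federated learning (FL), where a server must keep devices with very different channels informed of a model that changes in every round. A single stream of quantized updates must either slow down to the weakest device or leave that device out. We determine, up to a universal constant factor, the bandwidth needed to keep every device within its own error target. The result holds for any number of binary-input memoryless channels, any targets, and any bound on the movement of the model that grows between the square root and the first power of time. When only the size of each update is bounded, the costs of the channel classes that tolerate an error of at least one update combine in Euclidean norm. Consequently, with at most one channel use per parameter per round, one broadcast serves $J$ classes with errors $\Theta(\sqrt J)$ times those of private links. No scheme does better, even with feedback and advance knowledge of the training trajectory. Our scheme needs neither, and a device that has missed any number of rounds can rejoin by listening to it.

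## 1 Introduction

In federated learning (FL), $M$ devices train a model $\boldsymbol\theta\in\mathbb R^d$ with the help of a parameter server (PS) [1]. The objective is $F(\boldsymbol\theta)=\sum_{m=1}^M\frac{B_m}{B}F_m(\boldsymbol\theta)$, where device $m$ holds $B_m$ of the $B$ samples. In each round the PS describes the current model to the devices, which run stochastic gradient descent (SGD) and return their updates.

Amiri, Gündüz, Kulkarni and Poor [2] observed that the change in the model is much cheaper to describe than the model. Their lossy FL (LFL) algorithm broadcasts the quantized difference between the model and the estimate held by the devices. Their concern was that devices with poor links would otherwise be permanently excluded from training. However, all devices in LFL share one estimate, so each must decode every message. We address the question that this leaves open: how much bandwidth does one broadcast need in order to keep *every* device, each at its own accuracy?

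**Related work.** Downlink compression over reliable links is studied in [2–7]. The lower bounds in [6, 8] concern restricted families of compressors. Analog and digital broadcasting over a noisy downlink are compared in [9]. Devices that miss updates are helped by anchor models in [10] and by differential coding at two time scales in [11]. Rateless coding for unequal devices is used in [12]. To our knowledge, the optimal trade-off among the devices has not been determined.

Tracking at a single receiver is classical [13, 14], and recovery from erasure bursts is studied in [15]. The closest results for many receivers are priority encoding transmission [16], where the costs of the layers add, and the approximate distortion region for broadcasting a memoryless Gaussian source [17]. Neither treats a moving model, whose resolutions are coupled by its limited speed.

**Our contributions.** We give an explicit quantity $\Lambda$ such that order $d\Lambda$ channel uses per round are sufficient (Theorem 1) and necessary (Theorem 2). The constants do not depend on the number of devices, their channels, or their targets. We deduce the price of sharing one broadcast, the optimal average error, and a convergence bound that includes all devices.

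The main idea is that a path of bounded speed cannot bend strongly at many scales for long. If the devices extrapolate, their different resolutions rarely need corrections at the same time, and they can share the channel. Event-triggered linear prediction is standard [18]. Our estimate of bending and our hard trajectories are discrete relatives of constructions in the work of Dorronsoro [19] and Jones [20]. What is new is that this geometry determines the optimal broadcast bandwidth.

**Notation.** Norms are Euclidean, logarithms are binary, and $[i]=\{1,\dots,i\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. A power of two may have a negative exponent.

## 2 Multi-Rate Federated Learning (MFL) Algorithm

We set $\boldsymbol\theta(0)=\boldsymbol 0$. In round $t\in[T]$ the PS knows $\boldsymbol\theta(t)$ and broadcasts $n$ symbols from $\{\pm1\}$. Device $m$ observes them through its own channel and forms an estimate $\widehat{\boldsymbol\theta}_m(t)$. All parties share random numbers, which are drawn when they are used.

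For a uniform input $X$ and the corresponding output $Y$ at device $m$, define
$$\psi_m(Y)=\mathbb E[X\mid Y],\qquad p_m=\mathbb E[\psi_m(Y)^2].$$
We call $p_m>0$ the *quality* of the device. For an erasure channel it is the reception probability. In general it is within a constant factor of $I(X;Y)$.

### 2.1 Global Model Broadcasting

Let $\boldsymbol Q(\boldsymbol x,\delta)$ round each entry of $\boldsymbol x$ to the nearest multiple of $\delta/\sqrt d$, with ties rounded up. Its error is at most $\delta/2$.

Devices that need high accuracy receive a *direct stream*, which carries the difference of consecutive rounded models in every round, in the spirit of LFL. Every other device follows one *layer*. A layer has a resolution $\delta$, a slot length $h$, and a block length $w$ divisible by $h$. It extrapolates the last two block endpoints and corrects the result when necessary.

**Algorithm 1: One layer of MFL**

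Set $\boldsymbol a_{-1}=\boldsymbol a_0=\boldsymbol 0$. For $i=0,1,\dots$:

1. Set $\boldsymbol r=\boldsymbol 0$ and $\boldsymbol z(t)=\boldsymbol a_i+\frac{t-iw}{w}(\boldsymbol a_i-\boldsymbol a_{i-1})$.
2. For $t=iw+h,\,iw+2h,\dots,(i+1)w$:
   - If $\|\boldsymbol\theta(t)-\boldsymbol z(t)-\boldsymbol r\|>2\delta$ or $t=(i+1)w$, compute $\boldsymbol r'=\boldsymbol Q(\boldsymbol\theta(t)-\boldsymbol z(t),\delta)$, send $\boldsymbol r'-\boldsymbol r$, and set $\boldsymbol r=\boldsymbol r'$.
   - The layer's estimate of $\boldsymbol\theta(t)$ is $\boldsymbol z(t)+\boldsymbol r$.
3. Set $\boldsymbol a_{i+1}=\boldsymbol z((i+1)w)+\boldsymbol r$. Append $d$ fresh random parity bits of $(\boldsymbol a_i,\boldsymbol a_{i+1})$ to the last message.

Since $\boldsymbol z((i+1)w)$ lies on the rounding grid, $\boldsymbol a_i=\boldsymbol Q(\boldsymbol\theta(iw),\delta)$ for all $i\ge0$. The next lemma, proved in Appendix A, bounds the extrapolation errors for all block lengths together.

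**Lemma 1.** *Let $\ell\ge1$ be a power of two, and let $\boldsymbol v(1),\dots,\boldsymbol v(2\ell)$ have norm at most $1$. For each $w\in\{1,2,4,\dots,\ell\}$, cut $[2\ell]$ into blocks of length $w$. Let $\mathcal I_w$ be a family of disjoint intervals, each contained in a block other than the first. Write $\bar{\boldsymbol v}_{w,I}$ for the mean of $\boldsymbol v$ over the block preceding the one that contains $I$. Then*
$$\sum_w\frac1w\sum_{I\in\mathcal I_w}\Big\|\sum_{t\in I}\big(\boldsymbol v(t)-\bar{\boldsymbol v}_{w,I}\big)\Big\|^2\le288\,\ell .$$

We next describe how messages are sent. There are codes that map $q$ bits to a word $\boldsymbol x\in\{\pm1\}^{q'}$ with $q'\le Cq$ and correct fewer than $\beta q'$ errors in polynomial time, for a universal $\beta\in(0,1/2)$ [21]. A transmission starts as soon as its message is produced and lasts $N$ channel uses. In each use the layer draws a shared uniform index $I\in[q']$ and sign $\sigma$, and offers the symbol $\sigma x_I$.

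Several layers share the same channel uses, with independent draws. When their transmissions overlap, the finest layer *overwrites* the others. When none is active, the PS sends a random sign. The devices are not told which symbols were overwritten.

For each possible starting time, device $m$ computes $Z_i=\sum\sigma\psi_m(Y)$, summing over those of the $N$ uses in which $I=i$. It decodes $\operatorname{sign}(\boldsymbol Z)$ to a word $\widehat{\boldsymbol x}$ and accepts it if $\langle\widehat{\boldsymbol x},\boldsymbol Z\rangle\ge p_mN/4$. Otherwise it declares that there was no message.

**Lemma 2.** *Let $N\ge Cq/p_m$. Suppose that either there is no message, or at most half of its $N$ symbols are overwritten, at causally chosen positions. Then device $m$ errs with probability at most $2^{-q}$.*

The proof is in Appendix B. The parameters of the layers are specified in Appendix C.

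### 2.2 Local Update Aggregation

Device $m$ runs $\tau$ SGD steps of size $\eta$ from $\widehat{\boldsymbol\theta}_m(t)$ and returns its displacement $\Delta\boldsymbol\theta_m(t)$. As in the analysis of [2], the uplink is lossless. As in [4], the PS keeps its exact model:
$$\boldsymbol\theta(t+1)=\boldsymbol\theta(t)+\sum_{m=1}^M\frac{B_m}{B}\Delta\boldsymbol\theta_m(t).\tag{1}$$

**Remark 1.** Theorems 1 and 2 do not use (1). They concern any training rule whose trajectory satisfies Assumption 1 below.

## 3 Analysis of the MFL Algorithm

### 3.1 Preliminaries

**Assumption 1.** For $t\ne t'$ we have $\|\boldsymbol\theta(t)-\boldsymbol\theta(t')\|\le\omega(|t-t'|)$. Here $\omega:[1,\infty)\to(0,\infty)$ is known, $\omega(s)/s$ is nonincreasing, and $\omega(s)/\sqrt s$ is nondecreasing. We write $\Delta=\omega(1)$ and call such trajectories *admissible*.

Bounded updates give $\omega(s)=\Delta s$. Diffusive motion corresponds to $\omega(s)=\Delta\sqrt s$, and sums of the two are also allowed.

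**Assumption 2.** The channels are memoryless, and the outputs at different devices are independent given the input.

Let $\varepsilon_m>0$ be the error target of device $m$. *Class* $k\ge0$ consists of the devices with $2^{-k-1}<p_m\le2^{-k}$, and $e_k$ is its smallest target. Empty classes are ignored. A class is *fine* if $e_k<\Delta$ and *coarse* otherwise. Its *lag* $s_k$ and *cost* $\lambda_k$ are
$$s_k=1,\quad\lambda_k=2^k\log\frac{2\Delta}{e_k}\quad\text{(fine)},\qquad\qquad s_k=\omega^{-1}(e_k),\quad\lambda_k=\frac{2^k}{s_k}\quad\text{(coarse)}.$$

A coarse class sees the model move at speed $e_k/s_k$. Coarse classes with the same value of $\lfloor\log(\Delta s_k/e_k)\rfloor$ form a *group*. Each fine class is a group by itself. Define
$$\Lambda=\sum_{\text{groups }\mathcal G}\Lambda_{\mathcal G},\qquad\Lambda_{\mathcal G}=\Big(\sum_{k\in\mathcal G}\lambda_k^2\Big)^{1/2},\tag{2}$$
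and let $K_k=\Lambda_{\mathcal G}/\lambda_k\ge1$ for $k\in\mathcal G$. For $\omega(s)=\Delta s$ all coarse classes form one group, so
$$\Lambda=\sum_{k\text{ fine}}\lambda_k+\Big(\sum_{k\text{ coarse}}\lambda_k^2\Big)^{1/2}.$$

### 3.2 Optimal Bandwidth

The following theorems are proved in Appendices C and D.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge Cd\Lambda$. The trajectory may depend causally on all past events. Then MFL has the following properties.*

*(a) For each $m$, with probability at least $1-T2^{-d}$, we have $\|\widehat{\boldsymbol\theta}_m(t)-\boldsymbol\theta(t)\|\le\varepsilon_m$ for all $t\in[T]$. Encoding and decoding take polynomial time.*

*(b) Suppose that a device of class $k$ starts listening in round $t_0$, knowing only a ball of radius $D$ that contains $\boldsymbol\theta(t_0)$. With probability at least $1-(T+1)2^{-d}$, it meets its target in all rounds*
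$$t\ge t_0+CK_ks_k\log(2+K_k+D/e_k).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $d\ge2$ and $T\ge C\max_ks_k$. Suppose that a scheme satisfies*
$$\Pr\big(\|\widehat{\boldsymbol\theta}_m(t)-\boldsymbol\theta(t)\|>\varepsilon_m\big)\le1/10$$
*for all $m$, all $t$, and all admissible trajectories. Then $n\ge cd\Lambda$. This holds even if the PS knows the whole trajectory in advance and sees all past channel outputs, and the devices report their estimates only after round $T$.*

Thus the optimal bandwidth is of order $\lceil d\Lambda\rceil$ whenever $C\max_ks_k\le T\le2^d/10$. In particular, serving class $k$ alone takes order $\lceil d\lambda_k\rceil$ channel uses per round. The next two corollaries refer to horizons in this range and are proved in Appendix E.

**Corollary 1.** *Let $n\le d$ and $\omega(s)=\Delta s^\alpha$, where $1/2\le\alpha\le1$. A device that has the channel to itself has optimal error of order $\varepsilon_m^*=\omega(d/(np_m))$. If there are $J$ classes, the smallest $\kappa$ for which one broadcast meets all the targets $\kappa\varepsilon_m^*$ satisfies*
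$$\kappa\asymp\sqrt J\quad\text{if }\alpha=1,\qquad\kappa\asymp J^\alpha\quad\text{if }\alpha<1.$$
*In the second case the constants may depend on $\alpha$.*

Note that $J\le2+\log(p_{\max}/p_{\min})$, however many devices there are.

**Corollary 2.** *Let $n\le d$ and $\omega(s)=\Delta s$, and let $\pi_k$ be the fraction of the data held by class $k$. The smallest achievable value of $\sum_m\frac{B_m}{B}\varepsilon_m$ is of order $\Phi\Delta$, where*
$$\Phi=\frac dn\Big(\sum_k(2^k\pi_k)^{2/3}\Big)^{3/2}.$$

**Impact of missed rounds.** A device that met the target $e_k$ and then missed $s$ rounds can apply Theorem 1(b) with $D=e_k+\omega(s+1)$. The PS need not know of the absence. For a single coarse class, the wait is of the order of the time needed to download $d\log(2+D/e_k)$ bits at bandwidth $d\lambda_k$.

**Trajectories of gradient descent.** For $\omega(s)=\Delta s$ and $d\ge3$, the lower bound also applies to schemes that only have to track gradient descent. Given an admissible path $\boldsymbol y(t)\in\mathbb R^{d-1}$ and a large constant $R$, let $\boldsymbol\theta(t)=(R\Delta t,\boldsymbol y(t))$. For $\boldsymbol\theta=(x,\boldsymbol y)$, define
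$$-\eta F(\boldsymbol\theta)=R\Delta x+\sum_{t<T}\chi\Big(\frac{\|\boldsymbol\theta-\boldsymbol\theta(t)\|}{R\Delta}\Big)\big\langle\boldsymbol y(t+1)-\boldsymbol y(t),\,\boldsymbol y-\boldsymbol y(t)\big\rangle,$$
where $\chi$ is smooth, equals $1$ near $0$, and vanishes beyond $1/3$. The summands have disjoint supports and Hessians of norm $O(1/R)$. Hence $F$ is $1/\eta$-smooth, and gradient descent with step size $\eta$ follows $\boldsymbol\theta(t)$ with updates of norm $O(\Delta)$.

### 3.3 Convergence Rate

**Assumption 3.** Each $F_m$ is $L$-smooth, and $F\ge F^*$. The stochastic gradients are unbiased and have norm at most $G$.

**Corollary 3.** *Let Assumptions 2 and 3 hold, and let $n\le d$. With the targets of Corollary 2 for $\Delta=\eta\tau G$, MFL satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta(t))\|^2\le\frac{2(F(\boldsymbol 0)-F^*)}{\eta\tau T}+L\eta\tau G^2+C(L\eta\tau G\Phi)^2+CG^2T2^{-d}.$$

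The proof is in Appendix E. No similarity between the local datasets is assumed. For $\eta\tau\propto T^{-1/2}$, the downlink adds a term of order $\Phi^2/T$ to the usual $T^{-1/2}$ rate, apart from the term that is exponentially small in $d$.

## 4 Comparison With Other Approaches

We compare the approaches analytically on one population. Let $n=d$ and $\omega(s)=\Delta s$, and give the devices equal datasets and qualities $p_m=m/M$. As with static Rayleigh fading, the fraction of devices with quality below $x$ is then of order $x$. There are order $\log M$ classes, and $2^k\pi_k\asymp1$ for each.

| Downlink | Optimal average error, in units of $\Delta$ |
|---|---|
| One estimate shared by all devices, as in LFL | $\Theta(M)$ |
| A separate stream for each class, with fixed time sharing | $\Theta(\log^2M)$ |
| Best possible broadcast, attained by MFL | $\Theta(\log^{3/2}M)$ |
| $M$ private links, each with the full bandwidth | $\Theta(\log M)$ |

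The first and last rows follow from the single-device case of Corollary 1, and the third is Corollary 2. In the second row, a class with share $x_k$ of the channel has error of order $2^k\Delta/x_k$. The average error is therefore of order $\Delta\sum_k1/x_k$, which is smallest for equal shares.

## 5 Conclusion

We have determined, up to a universal constant, the bandwidth needed to broadcast a changing model to unequal devices. Classes that see the model move at the same speed combine their costs in Euclidean norm, and the costs of different groups add.

The constants are large and have not been optimized. The lower bound concerns tracking, so it does not restrict learning algorithms that keep no estimate of the model at the devices. The recovery in Theorem 1(b) uses exhaustive search, and we do not claim that its delay is optimal when there are several classes.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

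[2] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor. Federated learning with quantized global model updates. arXiv:2006.10672, 2020.

[3] S. Caldas, J. Konečný, H. B. McMahan, and A. Talwalkar. Expanding the reach of federated learning by reducing client resource requirements. arXiv:1812.07210, 2018.

[4] C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. arXiv:2102.12528, 2021.

[5] A. Tyurin and P. Richtárik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379, 2023.

[6] K. Gruntkowska, A. Tyurin, and P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.

[7] L. Condat, A. Maranjyan, and P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

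[8] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

[9] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor. Convergence of federated learning over a noisy downlink. *IEEE Trans. Wireless Commun.*, 2022.

[10] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy. DoCoFL: Downlink compression for cross-device federated learning. *ICML*, 2023.

[11] C.-H. Hu, Z. Chen, and E. G. Larsson. Mixed-timescale differential coding for downlink model broadcast in wireless federated learning. arXiv:2607.13119, 2026.

[12] Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen. Rateless coding for efficient model broadcast in federated learning. arXiv:2611.15499, 2026.

[13] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Autom. Control*, 2004.

[14] R. Ostrovsky, Y. Rabani, and L. J. Schulman. Error-correcting codes for automatic control. *IEEE Trans. Inf. Theory*, 2009.

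[15] F. Etezadi, A. Khisti, and M. Trott. Zero-delay sequential transmission of Markov sources over burst erasure channels. *IEEE Trans. Inf. Theory*, 2014.

[16] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory*, 1996.

[17] C. Tian, S. Diggavi, and S. Shamai. Approximate characterizations for the Gaussian source broadcast distortion region. *IEEE Trans. Inf. Theory*, 2011.

[18] Y. S. Suh. Send-on-delta sensor data transmission with a linear predictor. *Sensors*, 2007.

[19] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.

[20] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

[21] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.

[22] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

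[23] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[24] L. H. Ozarow and S. K. Leung-Yan-Cheong. An achievable region and outer bound for the Gaussian broadcast channel with feedback. *IEEE Trans. Inf. Theory*, 1984.

## Appendix A: Proof of Lemma 1

Let $E_u$ average a sequence over the blocks of length $u$. Put $f_u=E_u\boldsymbol v-E_{2u}\boldsymbol v$ for $u=1,2,4,\dots,\ell$. Then $\boldsymbol v$ is a constant plus $\sum_uf_u$. With $\|f\|^2=\sum_t\|f(t)\|^2$, orthogonality gives $\sum_u\|f_u\|^2\le2\ell$.

Let $A_w$ be the linear map
$$A_w\boldsymbol v=\Big(\sum_{t\in I}(\boldsymbol v(t)-\bar{\boldsymbol v}_{w,I})\Big)_{I\in\mathcal I_w}.$$
It vanishes on constants. We bound it on each $f_u$.

Suppose that $u<w$. Then $f_u$ sums to zero on every block of length $2u$, so its means over blocks of length $w$ vanish. Its sum over $I$ reduces to at most $4u$ terms at the two ends of $I$. By Cauchy–Schwarz and the disjointness of the intervals, $\|A_wf_u\|^2\le4u\|f_u\|^2$.

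Suppose that $u\ge w$. Then $f_u$ takes constant values $\boldsymbol x_1,\boldsymbol x_2,\dots$ on the blocks of length $u$. An interval $I$ contributes only if it lies in the first $w$ positions of such a block, say the $i$-th, and it then contributes $|I|(\boldsymbol x_i-\boldsymbol x_{i-1})$. The intervals in those positions satisfy $\sum|I|^2\le w^2$. Hence
$$\|A_wf_u\|^2\le4w^2\sum_i\|\boldsymbol x_i\|^2=\frac{4w^2}{u}\|f_u\|^2.$$

Together, the two cases give
$$w^{-1/2}\|A_w\boldsymbol v\|\le2\sum_u\min\{u/w,\,w/u\}^{1/2}\|f_u\|.$$
Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, Young's convolution inequality bounds the sum of the squares over $w$ by $144\cdot2\ell$. ∎

## Appendix B: Proof of Lemma 2

Write $p=p_m$. Let $N'$ be the number of uses that carry the message, so that $N'\ge N/2$ if there is a message and $N'=0$ otherwise.

Fix $\boldsymbol\phi\in\{-1,0,1\}^{q'}$. Then $\langle\boldsymbol\phi,\boldsymbol Z\rangle$ is a sum of $N$ terms $\phi_I\sigma\psi_m(Y)$, each bounded by $1$. Given the past, the transmitted symbol $X$ is uniform and independent of $I$. Each term therefore has conditional second moment at most $p$. If the use carries the message, the term equals $\phi_Ix_IX\psi_m(Y)$ and has mean $p\langle\boldsymbol\phi,\boldsymbol x\rangle/q'$. Otherwise $\sigma$ is independent of $(I,Y)$, and the mean is zero.

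By Freedman's inequality [22], a martingale with increments bounded by $2$ and total conditional variance at most $pN$ deviates by $y$ or more with probability at most $2\exp(-y^2/(2pN+4y/3))$. Consequently
$$\Big|\langle\boldsymbol\phi,\boldsymbol Z\rangle-\frac{pN'}{q'}\langle\boldsymbol\phi,\boldsymbol x\rangle\Big|<\frac{\beta pN}{4}\quad\text{for all }\boldsymbol\phi,\tag{3}$$
except with probability $2\cdot3^{q'}e^{-\beta^2pN/40}\le2^{-q}$.

If there is no message, (3) shows that no word is accepted. If there is one, let $S=\{i:x_iZ_i\le0\}$, and let $\boldsymbol\phi$ be the restriction of $\boldsymbol x$ to $S$. Then (3) gives $|S|<\beta q'/2$, so the decoder finds $\boldsymbol x$. Taking $\boldsymbol\phi=\boldsymbol x$ shows that it is accepted. ∎

## Appendix C: Proof of Theorem 1

We use the following fact several times.

**Fact.** An integer vector within distance $\rho\sqrt d$ of a known point can be described with $Cd\log(2+\rho)$ bits.

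To see this, subtract the rounded known point, encode each entry $z$ by a prefix code of length $O(\log(2+|z|))$, and apply Jensen's inequality.

We extend the trajectory to be constant before time $0$ and after time $T$. It remains admissible.

### C.1 Direct streams and division of the channel

Each class with $s_k<16$ gets a direct stream. In round $t$ this stream carries $\boldsymbol Q(\boldsymbol\theta(t),e_k)-\boldsymbol Q(\boldsymbol\theta(t-1),e_k)$, together with $d$ random parity bits of $\boldsymbol Q(\boldsymbol\theta(t),e_k)$. By the Fact, the message has $O(d\log(2+\Delta/e_k))$ bits. By Lemma 2, $O(d\lambda_k)$ uses per round suffice, and part (a) follows for these classes.

The coarse classes among them satisfy $\sum\lambda_k\le\sum2^k\le2\max2^k\le32\Lambda$. Thus all direct streams together take $O(d\Lambda)$ uses per round.

The remaining classes of each group $\mathcal G$ share a stream of $n_{\mathcal G}\asymp d\Lambda_{\mathcal G}$ uses per round. This number may be less than one.

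To divide the channel, reduce $n$ to a power of two and space the uses of round $t$ evenly over the time interval $[t,t+1)$. Take the rate of every stream to be a power of two. The rates sum to at most $n$ if the constant in the theorem is large enough. By Kraft's inequality, the streams can then be placed on disjoint arithmetic progressions of channel uses.

### C.2 Parameters of the layers

Fix a group, and let $s\ge16$ be the smallest lag among its remaining classes. Let $h_0$ be the largest power of two not exceeding $s/16$, and let $V=\omega(h_0)/h_0$. Assumption 1 gives $\omega(h_0)\le\omega(s)/4$. Speeds within a group differ by at most a factor of two. Hence every remaining class satisfies
$$4Vh_0\le e_k,\qquad e_k/s_k\le V\le16e_k/s_k.$$

Layer $j\ge0$ has $h_j=1024^jh_0$ and $\delta_j=Vh_j$. Assign class $k$ to the largest $j$ with $4\delta_j\le e_k$. Then $\delta_j\asymp e_k$ and $h_j\asymp s_k$. Only layers with an assigned class are run.

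Let $\mu_j=Ad\max2^k/h_j$, where the maximum is over the classes of layer $j$ and $A$ is a large constant. Set $\mu_j=0$ for unused layers. Define $\bar\mu_j=\max_i32^{-|i-j|}\mu_i$. Then
$$\sum_j\bar\mu_j^2\le2\sum_j\mu_j^2\le C(d\Lambda_{\mathcal G})^2.$$

The transmission length $N_j$ is the smallest power of two that is at least $\bar\mu_jh_j$. A transmission lasts $\ell_j=N_j/n_{\mathcal G}$ rounds. Put $\gamma=2^{-12}$, and choose the constant in $n_{\mathcal G}$ so that $\sum_j(\ell_j/h_j)^2\le\gamma^2$. Finally, set $w_j=\gamma h_j^2/\ell_j$.

The numbers $\ell_j\le h_j\le w_j$ are powers of two, and
$$\ell_jw_j=\gamma h_j^2,\qquad\sum_j\frac{\ell_j}{w_j}\le\gamma,\qquad\min\Big\{\frac{\ell_j}{\ell_i},\frac{w_j}{w_i}\Big\}\ge\frac{32^{j-i}}2\quad(i<j).\tag{4}$$
The last inequality holds because $\bar\mu_j/\bar\mu_i$ lies between $32^{i-j}$ and $32^{j-i}$. For a class $k$ of layer $j$ we also have $\ell_j\ge c2^k/\Lambda_{\mathcal G}=cs_k/K_k$, so
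$$w_j\le CK_ks_k.\tag{5}$$

### C.3 Size of the messages

Consider one layer and drop its index. Within a block, write $\boldsymbol\rho(t)=\boldsymbol\theta(t)-\boldsymbol z(t)$. We have $\|\boldsymbol\rho(t)-\boldsymbol r\|\le\delta/2$ at the start of the block and after every message. We have $\|\boldsymbol\rho(t)-\boldsymbol r\|\le2\delta$ after every slot.

In one slot, $\boldsymbol\theta$ moves by at most $\delta$, and $\boldsymbol z$ moves by at most $(h/w)(Vw+\delta)\le2\delta$. Every message is therefore a grid vector of norm at most $6\delta$. With its parity bits and padding, it has a fixed length $q\asymp d$. For large $A$, the length $N_j$ satisfies the hypothesis of Lemma 2 for all devices of the layer.

### C.4 At most half of a transmission is overwritten

Consider a transmission of layer $j$ on $[t,t+\ell)$, where $\ell=\ell_j$ and $t$ is a multiple of $h_j$. For $i<j$, transmissions of layer $i$ start at multiples of $h_i$ and last at most $h_i$. Those that start before $t$ have therefore ended by $t$. We bound the total duration of the others in three parts.

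*Transmissions starting at $t$.* By (4), their total duration is at most $\sum_{i<j}\ell_i\le2\ell/31$.

*Later transmissions of layers with $w_i>\ell$.* Such a layer starts at most $\ell/h_i$ transmissions in $(t,t+\ell]$. By (4),
$$(\ell_i/h_i)^2=\gamma\ell_i/w_i\le\gamma\ell_i/\ell\le2\gamma\,32^{i-j}.$$
Their total duration is thus at most $\ell\sum_i\ell_i/h_i\le0.01\ell$.

*Later transmissions of layers with $w_i\le\ell$.* The messages at the ends of blocks have total duration at most $\ell\sum_i\ell_i/w_i\le\gamma\ell$. It remains to count the $\nu_i$ messages of layer $i$ that the threshold triggers in $(t,t+\ell]$.

Interpolate $\boldsymbol\theta$ linearly between the multiples of $h_0$, and let $\boldsymbol v$ be its increments divided by $V$. Then $\|\boldsymbol v\|\le1$. Suppose that a message is triggered at time $t''$. Let $t'$ be the time of the previous message in the same block, or the start of the block if there is none. By C.3, $\|\boldsymbol\rho(t'')-\boldsymbol\rho(t')\|>3\delta_i/2$.

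The slope of $\boldsymbol z$ differs from the mean velocity over the preceding block by at most $\delta_i/w_i$. Hence the interval $I=(t',t'']$ satisfies
$$\Big\|\sum_{u\in I}(\boldsymbol v(u)-\bar{\boldsymbol v}_{w_i,I})\Big\|>h_i/2.$$
These intervals are disjoint within a layer. The $w_i$ are distinct, and they divide both $\ell$ and $t$. Lemma 1 on $(t-\ell,t+\ell]$ therefore gives
$$\sum_i\frac{\nu_ih_i^2}{4w_i}\le288\ell.$$
By (4), this says that $\sum_i\nu_i\ell_i\le1152\gamma\ell$.

The overwritten fraction is at most $2/31+0.01+1153\gamma<1/2$.

### C.5 Tracking and recovery

By Lemma 2, a device decodes all slots of its layer correctly with probability at least $1-T2^{-d}$. In round $t$ it outputs the layer's estimate at the last multiple $t^*$ of $h$ with $t^*\le t-h$, or $\boldsymbol 0$ if $t^*\le0$. All messages up to $t^*$ have arrived by then. The error is at most $2\delta+\omega(2h)\le4\delta\le e_k$. This proves (a).

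For (b), we use random binning, as in [15]. Let $iw$ be the first block boundary at or after $t_0$. Decoding a message requires no knowledge of the model, so the device obtains all messages after $iw$. It lacks only the pair $(\boldsymbol a_{i-1},\boldsymbol a_i)$.

Both vectors lie within $D+Vw+\delta$ of the centre of the known ball. By (5) and the Fact, there are at most $2^{db}$ candidate pairs, for an integer $b=O(\log(2+K_k+D/e_k))$.

The messages of block $i$ sum to $\boldsymbol a_{i+1}-2\boldsymbol a_i+\boldsymbol a_{i-1}$. The device can thus advance each candidate from block to block, and distinct candidates remain distinct. A false candidate passes each fresh set of $d$ parity checks with conditional probability $2^{-d}$. After $b+1$ blocks only the true pair remains, except with probability $2^{-d}$. By (5), this takes $O(K_ks_kb)$ rounds.

For a direct stream the same argument applies, with the single unknown $\boldsymbol Q(\boldsymbol\theta(t_0),e_k)$ and one set of parity checks per round. ∎

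## Appendix D: Proof of Theorem 2

We hide independent messages at different scales of a random trajectory, so that tracking forces each class to decode its own messages. All information quantities are conditioned on the randomness of the scheme, which is independent of the trajectory.

### D.1 An information inequality

From each class, choose a device with target $e_k$. Let $Y^k$ be all outputs of the chosen devices in classes $k,k+1,\dots$. The next lemma combines a strong data-processing inequality [23] with the usual way of bounding a broadcast channel with feedback [24].

**Lemma 3.** *For any finitely many finite-valued random variables $W_0,W_1,\dots$ that are fixed before transmission,*
$$\sum_k2^kI(W_k;Y^k\mid W_{>k})\le4nT.$$

*Proof.* Consider a binary-input channel with output densities $P,Q$, and put $\zeta=\int\sqrt{PQ}$. Let $J(a)$ be its mutual information in nats when $P$ is selected with probability $a$. By direct computation and Cauchy–Schwarz,
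$$-a(1-a)J''(a)=1-\int\frac{PQ}{aP+(1-a)Q}\le1-\zeta^2.$$
Thus $(1-\zeta^2)H_2(a)-J(a)$ is concave, where $H_2$ is the binary entropy in nats. Jensen's inequality then gives $I(U;Y)\le(1-\zeta^2)I(U;X)$ for every Markov chain $U\to X\to Y$.

For device $m$ we have $\zeta=\mathbb E\sqrt{1-\psi_m(Y)^2}\ge1-p_m$. The coefficient $\zeta$ is multiplicative over conditionally independent outputs. The channel to $Y^k$ therefore satisfies $1-\zeta^2\le2\sum_{k'\ge k}2^{-k'}=2^{2-k}$.

For channel use $i\in[nT]$, put $H_{k,i}=H(X_i\mid W_{\ge k},Y^k_{<i})$. The noise in each use is fresh, even with feedback. By the chain rule,
$$I(W_k;Y^k\mid W_{>k})\le2^{2-k}\sum_iI(W_k;X_i\mid W_{>k},Y^k_{<i})\le2^{2-k}\sum_i(H_{k+1,i}-H_{k,i}).$$
The last step uses that $Y^k$ contains $Y^{k+1}$. Multiply by $2^k$ and sum over $k$. The sum telescopes, and $H(X_i)\le1$. ∎

### D.2 Coarse classes

Let $\Lambda_{\rm c}$ be the part of (2) due to the coarse groups. We show that $n\ge cd\Lambda_{\rm c}$.

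*Choice of scales.* Let $R$ be a large constant, and let $w_k$ be the power of two in $[RK_ks_k,\,2RK_ks_k)$. Then
$$\sum_k\frac{2^k}{w_k}\ge\frac1{2R}\sum_k\frac{\lambda_k}{K_k}=\frac{\Lambda_{\rm c}}{2R}.$$

Discard the classes with $w_k>T$. They contribute at most $2\max_k2^k/T\le2\Lambda_{\rm c}\max_ks_k/T$, which is at most $\Lambda_{\rm c}/(4R)$ when $T\ge8R\max_ks_k$.

Next, discard $k$ if some remaining $k'>k$ has $w_{k'}\le w_k$, and charge it to the largest such $k'$. That class is kept, and its total charge is at most $\sum_{k<k'}2^k/w_{k'}\le2^{k'}/w_{k'}$. On the kept classes, $w_k$ is strictly increasing and
$$\sum_k2^k/w_k\ge\Lambda_{\rm c}/(8R).\tag{6}$$

*The trajectory.* In the unit ball of each linear hyperplane, fix $4^d$ points at mutual distance at least $1/16$. They exist by a volume argument, since $16^{d-1}\ge4^d$. Put $\rho_k=256e_k/w_k$.

The increments of $\boldsymbol\theta$ are $\sum_k\boldsymbol v_k(t)$, where the $\boldsymbol v_k$ are defined in decreasing order of $k$. Cut $[T]$ into blocks of length $w_k$. On each complete block, $\sum_{k'>k}\boldsymbol v_{k'}$ is constant. Take a hyperplane orthogonal to it, and select one of its $4^d$ points $\boldsymbol x$ by an independent uniform index. Set $\boldsymbol v_k=\rho_k\boldsymbol x$ on the first half of the block and $\boldsymbol v_k=-\rho_k\boldsymbol x$ on the second half. On an incomplete last block, set $\boldsymbol v_k=\boldsymbol 0$. Let $W_k$ collect the indices used at scale $k$.

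*Admissibility.* Consider a time interval of length $s\ge1$. Whenever $s_k\le s$, Assumption 1 gives
$$e_k\le\omega(s)\sqrt{s_k/s}\le\omega(s)\sqrt{w_k/(Rs)}.\tag{7}$$

Scale $k$ moves the model by at most $256e_k$ over any interval. The $w_k$ are distinct powers of two. By (7), the scales with $w_k\le s$ therefore move it by at most $C\omega(s)/\sqrt R$ in total.

By orthogonality, the scales with $w_k>s$ have combined speed at most $(\sum_{w_k>s}\rho_k^2)^{1/2}$. We split this sum in two.

- For the terms with $s_k\le s$, (7) gives $\rho_k\le256\frac{\omega(s)}s\sqrt{s/(Rw_k)}$. Their squares sum to at most $C(\omega(s)/s)^2/R$.
- For the terms with $s_k>s$, we have $\rho_k\le256(e_k/s_k)/(RK_k)$ and $e_k/s_k\le\omega(s)/s$. Within each group, $\sum K_k^{-2}\le1$, and different groups occupy different dyadic ranges of speed. Their squares thus sum to at most $C(\omega(s)/s)^2/R^2$.

The total displacement is at most $C\omega(s)/\sqrt R$, which is at most $\omega(s)$ for large $R$.

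*Decoding.* For a complete block $(t,t+w_k]$ with point $\boldsymbol x$,
$$\boldsymbol\theta(t+w_k/2)-\tfrac12\big(\boldsymbol\theta(t)+\boldsymbol\theta(t+w_k)\big)=128e_k\boldsymbol x.$$
Indeed, the coarser velocities are constant on the block, and the finer ones sum to zero on each half.

With probability at least $0.7$, the chosen device of class $k$ estimates the left side to within $2e_k$. Given $W_{>k}$, the possible values of the right side are known and are at least $8e_k$ apart. By Fano's inequality, $Y^k$ gives at least $0.7\cdot2d-1\ge d/2$ bits about the index of this block, conditionally on $W_{>k}$.

The indices are independent, and there are at least $T/(2w_k)$ complete blocks. Hence $I(W_k;Y^k\mid W_{>k})\ge Td/(4w_k)$. Lemma 3 and (6) give $n\ge cd\Lambda_{\rm c}$.

### D.3 Fine classes

Apply D.2 to the weakest fine class alone, with its target raised to $\Delta$. This gives
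$$\sum_{k\text{ fine}}2^k\le Cn/d.\tag{8}$$

Now draw $\boldsymbol\theta(1),\dots,\boldsymbol\theta(T)$ independently and uniformly from $[0,\Delta/\sqrt d)^d$. This trajectory is admissible. Let $b_k$ be the maximum of $\lfloor\log(\Delta/e_{k'})\rfloor$ over the fine classes $k'\ge k$, or $0$ if there are none. Let $W_k$ consist of binary digits $b_{k+1}+1,\dots,b_k$ of all entries of all the vectors $\sqrt d\,\boldsymbol\theta(t)/\Delta$.

If $b_k>b_{k+1}$, then class $k$ is fine and $e_k\le2^{-b_k}\Delta$. By the Fact, an estimate within $e_k$ of $\boldsymbol\theta(t)$ leaves at most $2^{Cd}$ possibilities for the first $b_k$ digits of its entries. Fano's inequality for lists, applied in each round, gives
$$I(W_k;Y^k\mid W_{>k})\ge Td\big(0.9(b_k-b_{k+1})-C\big).$$

Lemma 3 and (8) now yield $\sum_k2^k(b_k-b_{k+1})\le Cn/d$. Finally,
$$\sum_{k\text{ fine}}\lambda_k\le\sum_{k\text{ fine}}2^k(b_k+2)\le2\sum_k2^k(b_k-b_{k+1})+2\sum_{k\text{ fine}}2^k\le Cn/d.$$
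Together with D.2, this proves Theorem 2. ∎

## Appendix E: Proofs of the Corollaries

Let $n\le d$. By Theorem 2, a fine class can be served only if $2^k\log(2\Delta/e_k)\le Cn/d$. This forces $e_k\ge c\Delta$ and $np_m\asymp d$ for its devices. We may therefore raise all targets to at least $\Delta$, changing them by at most a constant factor.

*Corollary 1.* For one device, the condition $d\lambda_k\asymp n$ means $s_k\asymp d/(np_m)$. This gives the first claim, and it shows that $\kappa\ge c$. We may thus assume $\kappa\ge1$.

The targets $\kappa\varepsilon_m^*$ give $s_k\asymp\kappa^{1/\alpha}2^kd/n$ and $\lambda_k\asymp\kappa^{-1/\alpha}n/d$. If $\alpha=1$, there is one group, and $d\Lambda/n\asymp\sqrt J/\kappa$. If $\alpha<1$, the speeds $\Delta s_k^{\alpha-1}$ decrease geometrically, so each group has $O(1/(1-\alpha))$ classes. Then $d\Lambda/n\asymp J\kappa^{-1/\alpha}$. Theorems 1 and 2 finish the proof. ∎

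*Corollary 2.* Put $x_k=2^k\Delta d/(ne_k)$. The condition $\sum_kx_k^2\le c$ is sufficient, and $\sum_kx_k^2\le C$ is necessary. Giving every device the target of its class, the average error is $(\Delta d/n)\sum_k2^k\pi_k/x_k$. Hölder's inequality gives
$$\sum_k(2^k\pi_k)^{2/3}\le\Big(\sum_k\frac{2^k\pi_k}{x_k}\Big)^{2/3}\Big(\sum_kx_k^2\Big)^{1/3},$$
with equality when $x_k\propto(2^k\pi_k)^{1/3}$. ∎

*Corollary 3.* By (1), each update has norm at most $\Delta=\eta\tau G$, even after a decoding error. So Theorem 1 applies with $\omega(s)=\Delta s$.

Let $\boldsymbol g(t)$ be the average of the exact gradients $\nabla F_m$ at the local iterates of round $t$, with weights $B_m/(B\tau)$. Smoothness and unbiasedness give
$$\mathbb EF(\boldsymbol\theta(t+1))\le\mathbb EF(\boldsymbol\theta(t))-\frac{\eta\tau}2\mathbb E\|\nabla F(\boldsymbol\theta(t))\|^2+\frac{\eta\tau}2\mathbb E\|\boldsymbol g(t)-\nabla F(\boldsymbol\theta(t))\|^2+\frac{L\Delta^2}2.$$

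The local iterates of device $m$ lie within $\varepsilon_m+\Delta$ of $\boldsymbol\theta(t)$, except with probability $T2^{-d}$. Gradient differences never exceed $2G$. Since $\Phi\ge1$, Minkowski's inequality and Corollary 2 give
$$\big(\mathbb E\|\boldsymbol g(t)-\nabla F(\boldsymbol\theta(t))\|^2\big)^{1/2}\le CL\Phi\Delta+2G\sqrt{T2^{-d}}.$$
Summing over $t$ and dividing by $\eta\tau T/2$ completes the proof. ∎
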